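# Reproducing Nesterov's Method: A Tight Bound for Communication in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DEED scheme of Ye, Xiao and Sun matches the convergence rate of Nesterov's method with $\tilde O(Nd\sqrt\kappa\log\frac1\varepsilon)$ bits, for $N$ workers, dimension $d$ and condition number $\kappa$. We show that no quantization scheme can also match its iterates at this cost. In a star network, reproducing the iterates to accuracy $\varepsilon$ takes $\Theta(Nd\kappa\log^2\frac1\varepsilon)$ bits, so the cost is quadratic in the number of iterations. This holds for $N\ge2$, $d\ge7$, $\kappa$ and $1/\varepsilon$ above an absolute constant, and $\log N$ at most a small multiple of $\sqrt\kappa\log\frac1\varepsilon$. The lower bound covers all randomized interactive protocols, even when the minimizer is public. For sufficiently small $\varepsilon$, depending on the method, $\kappa$ and $N$, the same lower bound holds for every stable linear method with constant coefficients and finite memory whose update uses the current gradient.

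## 1 Introduction

A quantized method is usually judged against the unquantized method it imitates. Ye, Xiao and Sun [1] analyze quantization as a perturbation of a contraction. Their algorithm DEED-GD keeps the rate of gradient descent (GD) with $\tilde O(Nd)$ bits per iteration, where $\tilde O$ hides factors of $\log\kappa$. Since the update is a contraction, the quantized iterates also stay near the exact ones.

Momentum falls outside this argument, as Section 4 of [1] points out. A separate proof shows that the accelerated algorithm A-DEED-GD converges, and in the experiments its loss curve coincides with that of the exact method. This leaves open whether a better analysis, or a better scheme, could follow the exact accelerated run at the accelerated cost. The question matters whenever a particular iterate is wanted, as in early stopping or in checking a training run.

We prove that this is impossible. Our contributions are as follows.

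- **General lower bound framework.** We turn sensitivity to one perturbed gradient into a communication cost for a constant fraction of all earlier iterations.
- **Tight bound for Nesterov's method.** We determine the cost of reproducing its iterates up to a constant factor. The lower bound also holds for a single iterate or a single loss value.
- **Other momentum rules.** At high accuracy, no stable stationary method (Definition 2.1) is cheaper to reproduce than GD, up to an absolute constant.

| Method | Bits to converge [1] | Bits to reproduce | Range of our bound |
|---|---|---|---|
| Nesterov | $\tilde O(Nd\sqrt\kappa\log\frac1\varepsilon)$ | $\Theta(Nd\kappa\log^2\frac1\varepsilon)$ | $\varepsilon\le\varepsilon_0$ and $\sqrt\kappa\log\frac1\varepsilon\ge C\log N$ |
| GD | $\tilde O(Nd\kappa\log\frac1\varepsilon)$ | $\Theta(Nd\kappa\log^2\frac1\varepsilon)$ | $\varepsilon\le(N\kappa)^{-C}$ |
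| Any stable stationary method | / | $\Omega(Nd\kappa\log^2\frac1\varepsilon)$ | $\varepsilon\to0$ |

*Table 1. Results for $N\ge2$, $d\ge7$ and $\kappa\ge\kappa_0$. All constants are absolute.*

Related work and all proofs are in the appendix.

## 2 General Lower Bound Framework

### 2.1 Motivation

Attia and Koren [2] showed that $T$ steps of Nesterov's method can magnify a perturbation by $2^{\Omega(T)}$. This suggests that every gradient must be sent with $\Omega(T)$ digits. But a protocol need not send gradients or follow the iterations. If the instance hides only one perturbation, sending that perturbation once is enough.

We therefore make the perturbation depend on the whole earlier run. At many successive steps, one worker writes a fresh string into the low-order digits of the iterate. The other workers' gradients read these strings and update a counter. The parity of the counter decides whether the perturbation occurs. Predicting a later iterate then requires computing a long inner product.

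### 2.2 Statement of the framework

Worker $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_i f_i$ has minimizer $w^*$. We scale the smoothness constant to $1$ and put $\mu=1/\kappa$. An instance is *admissible* if every $f_i$ is $1$-smooth, $f$ is $\mu$-strongly convex, and
$$\|\nabla f_i(0)\|\le1,\qquad f(0)-f(w^*)\le\mu/2 .$$
In particular $\|w^*\|\le1$. The letters $c,C$ denote positive absolute constants that may change between uses.

**Definition 2.1 (stationary method).** Let $A(\xi)=\sum A_j\xi^j$ and $B(\xi)=\sum B_j\xi^j$ be real polynomials with $A_0=1$, $A(1)=0$, $B_0=0$ and $b:=B_1\ne0$. They define iterates $y_0=0,y_1,\dots$ by
$$\sum_{j=0}^t\big(A_jy_{t-j}+B_j\nabla f(y_{t-j})\big)=0 .$$
The method is *stable* if $A+\lambda B$ has no zero in $|\xi|\le1$ for any $\lambda\in[\mu,1]$.

Write $B/(A+\lambda B)=\sum_{j\ge1}H^\lambda_j\xi^j$, so that $H_1^\lambda=b$. If the gradient at step $t$ equals $\lambda y_t+e_t$ on some block of coordinates, then on that block
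$$y_t=-\sum_{s<t}H^\lambda_{t-s}e_s. \tag{1}$$
We call $e_t$ the *forcing*. On a block $\mathbb R^2=\mathbb C$, formula (1) also holds for complex $\lambda$.

**Definition 2.2 (reproduction cost).** A server exchanges self-delimiting queries and replies with each worker over a private link. Silence carries no information. Local computation and shared randomness are free. We write $\mathrm{Bits}(\varepsilon)$ for the least worst-case total number of bits with which, on every admissible instance, the server outputs a sequence satisfying $\sup_t\|\hat y_t-y_t\|\le\varepsilon$ with probability at least $2/3$.

For $G:\mathbb R^k\to\mathbb R$, let $Y_t$ be the iterates on $G$. Let $Y'_t$ be the iterates when a vector $e_*$ is added to the gradient at step $n$ only.

**Definition 2.3 (switch).** The triple $(G,e_*,\lambda_0)$ is an *$(n,\delta)$-switch* with horizon $\tau>n$ if the following hold, where $c_1$ is a sufficiently small absolute constant.

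- **(S1)** $G$ is $(\mu+\delta)$-strongly convex and $(1-\delta)$-smooth, and $\|\nabla G(0)\|\le\mu/2$.
- **(S2)** $\|e_*\|\le\delta^{12}$ and $0<\delta\le c_1\min\{\mu,|b|,1/(Nn)\}$.
- **(S3)** $\|Y_s-Y_t\|\ge\delta$ and $\|Y_s-Y'_t\|\ge\delta$ whenever $s\le n$ and $s<t\le\tau$.
- **(S4)** $\lambda_0\in[\mu+\delta,1-\delta]$ and $|H_j^{\lambda_0}|\le1/\delta$ for $j\le n$. Moreover, $|H_j^{\lambda_0}|\ge\delta$ for at least $n/2$ indices $1\le j<n$.

**Theorem 2.4.** *Suppose a stationary method has an $(n,\delta)$-switch in $\mathbb R^k$ with horizon $\tau$. Let $N\ge2$ and $d\ge k+2$. There is a family of admissible instances, each marked even or odd and with every $f_i$ $\mu$-strongly convex, such that:*

1. *For $t\le\tau$, the first $k$ coordinates of $y_t$ equal $Y_t$ on even instances and $Y_t'$ on odd instances.*
2. *Finding the mark with probability $2/3$ takes at least $cN(d-k-1)\,n\log\frac1\delta$ bits.*

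If $\|Y_\tau-Y'_\tau\|>2\varepsilon$, the same bound follows for approximating $y_\tau$, and hence for $\mathrm{Bits}(\varepsilon)$.

## 3 Application in Two Settings

### 3.1 Gradient descent

GD has $A=1-\xi$ and $B=\eta\xi$. We allow any $\eta\in[1,2/(1+\mu)]$, which includes the step size analyzed in [1]. GD does not magnify errors, so its switch uses a perturbation of size about $\varepsilon$.

### 3.2 Stable stationary methods

This class contains the heavy-ball and triple momentum methods, as well as rules that combine any fixed number of past iterates and gradients. A faster method leaves fewer steps in which to store information. It also magnifies smaller perturbations, so each step can store more digits. The second effect makes up for the first.

### 3.3 Theoretical analysis

**Theorem 3.1.** *There are absolute constants $\kappa_0,c,C$ such that the following hold for $N\ge2$, $d\ge7$ and $\kappa\ge\kappa_0$.*

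- *For GD, $\mathrm{Bits}(\varepsilon)=O(Nd\kappa\log\frac1\varepsilon\log\frac\kappa\varepsilon)$ when $\varepsilon\le\frac12$. When $\varepsilon\le(N\kappa)^{-C}$, we have $\mathrm{Bits}(\varepsilon)=\Theta(Nd\kappa\log^2\frac1\varepsilon)$.*
- *For every stable stationary method,*
$$\liminf_{\varepsilon\to0}\frac{\mathrm{Bits}(\varepsilon)}{\log^2(1/\varepsilon)}\ge cNd\kappa .$$

Remark: The constant $c$ does not depend on the coefficients or on the length of the memory. How small $\varepsilon$ must be does depend on the method, $\kappa$ and $N$.

## 4 Reproduction of Nesterov Acceleration

Put $q=\sqrt\mu$ and $\beta=\frac{1-q}{1+q}$. The method quantized by A-DEED-GD is
$$x_{t+1}=y_t-\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t),\qquad x_0=y_0=0 .$$
It has $B=(1+\beta)\xi-\beta\xi^2$ and $A=1-B$. For this method the lower bound already holds at constant accuracy.

**Theorem 4.1.** *There are absolute constants $\kappa_0,\varepsilon_0,C$ with the following property. Let $N\ge2$, $d\ge7$, $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$ and $\sqrt\kappa\log\frac1\varepsilon\ge C\log N$. Then for Nesterov's method:*

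1. *$\mathrm{Bits}(\varepsilon)=\Theta(Nd\kappa\log^2\frac1\varepsilon)$, and a deterministic protocol attains the upper bound.*
2. *The lower bound holds for approximating one prescribed iterate $y_\tau$ within $\varepsilon$. It also holds for approximating one prescribed loss $f(y_T)-f(w^*)$ within $\mu\varepsilon^2$. Here $T,\tau=\Theta(\sqrt\kappa\log\frac1\varepsilon)$.*
3. *These lower bounds hold even if all $f_i$ are $\mu$-strongly convex and have the same publicly known minimizer.*

Remark 1: Suppose a quantized implementation exchanges $Fd$ bits per link per iteration, and the server knows its iterates. If its $\tau$-th iterate is always within $\varepsilon$ of the exact one, then $F=\Omega(\sqrt\kappa\log\frac1\varepsilon)$. In particular, fix $N$ and let $\kappa$ be large. Any scheme with $F=\mathrm{polylog}\,\kappa$ then leaves the exact trajectory by a constant within $O(\sqrt\kappa)$ steps on some instance.

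Remark 2: The theorem does not contradict the convergence of A-DEED-GD, and it is not a lower bound for finding $w^*$. It could not be derived from such a bound, because it exceeds the cost of minimization established in [1].

## 5 Conclusion

In the ranges of Table 1, momentum reduces the bits needed to converge but gives no such saving for reproducing a run. The separate treatment of acceleration in [1] therefore reflects a real obstruction. We have not optimized the constants, and we do not cover methods with time-varying or adaptive coefficients.

## A Outline, Tools and Related Work

Appendix B proves Theorem 2.4 and a lemma for building switches. Appendices C and D prove Theorems 3.1 and 4.1. We use four known tools.

**(T1) Interpolation [9].** Finitely many triples $(w_i,g_i,h_i)$ are the points, gradients and values of a convex $\ell$-smooth function if and only if, for all $i,j$,
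$$h_i-h_j-\langle g_j,w_i-w_j\rangle-\tfrac1{2\ell}\|g_i-g_j\|^2\ge0 .$$

**(T2) Inexact acceleration [10, Proposition 4].** Let $f$ be $1$-smooth and $\mu$-strongly convex. If Nesterov's method uses the gradients $\nabla f(y_s)+e_s$, then
$$f(x_t)-f(w^*)\le(1-q)^t\Big(\sqrt{2(f(0)-f(w^*))}+\sqrt{2/\mu}\sum_{s<t}\|e_s\|(1-q)^{-(s+1)/2}\Big)^2 .$$

**(T3) Lindsey's lemma (see [11]).** For independent uniform $\alpha,\omega\in\{0,1\}^M$ and any product set $R$,
$$\big|\mathbb E[(-1)^{\alpha\cdot\omega}\mathbf 1_R(\alpha,\omega)]\big|\le2^{-M/2}.$$

**(T4) Potential theory [12].** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic. We also use the maximum principle and the two-constants theorem. The latter says that a subharmonic function that is at most $K\ge0$ on a bounded domain, and at most $0$ on part of its boundary, is at most $K$ times the harmonic measure of the remaining boundary.

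**Related work.** The closest result is the instability theorem of Attia and Koren [2], for convex objectives and momentum $\frac{t-1}{t+2}$. The idea of magnifying a perturbation by changing the Hessian along the trajectory is theirs. Their separation grows to the length of one gradient step, and they do not study communication. We need a strongly convex construction whose separation reaches the scale of the whole trajectory.

Bit lower bounds for minimization go back to Tsitsiklis and Luo [3]; see also [4, 5]. The bounds of [3, 4] do not grow with $\kappa$. Lin, Kostina and Hassibi [6] use error compensation to keep a single worker's gradient queries on the unquantized trajectory. Our hard instances need two workers. The papers [7, 8] study how closely two inexact runs agree when the algorithm may be redesigned, whereas our target algorithm is fixed.

Several techniques are borrowed. Selecting a cheap link is the symmetrization idea of [13]. The polynomial description of stationary methods follows [14]. Complex curvature is familiar from the circle criterion in control (see [15] for the control view of optimization), and rotating counterexamples for heavy ball appear in [16]. Lemma C.2 is a standard dominant-root argument; compare [17].

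## B Proofs for the General Framework

### B.1 Proof of Theorem 2.4

**Proof sketch.** By (S3), the position $Y_t$ identifies the time. Small bumps near $Y_t$ therefore act at step $t$ only. We use three families of bumps, at decreasing scales, to write, to read and to test parity.

**Proof.** *Bumps.* Fix a smooth function $\chi$ that equals $1$ on $(-\infty,\frac1{16}]$ and $0$ on $[\frac14,\infty)$. The bump with center $P$, radius $\varrho$ and vector $g$ is
$$w\mapsto\langle g,w-P\rangle\,\chi(\|w-P\|^2/\varrho^2).$$
Its gradient is $g$ within distance $\varrho/4$ of $P$. It vanishes beyond distance $\varrho/2$, and its Hessian has norm at most $C\|g\|/\varrho$.

*Labels.* Let $m=d-k-1$ and $\Lambda=m\lfloor\log_2\frac1\delta\rfloor$. By comparing volumes, a ball of radius $\delta^5$ in $\mathbb R^m$ contains $2^\Lambda$ points at pairwise distance at least $\delta^6$. Label them by $\{0,1\}^\Lambda$.

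Place a copy of this set around every point of a maximal $3\delta^5$-separated subset of $\mathbb R^m$. The resulting labeled points are $\delta^6$-separated. Every point of $\mathbb R^m$ is within $4\delta^5$ of a point with any prescribed label.

*Instances.* Write $H_j=H_j^{\lambda_0}$ and $S=\{1\le t<n:|H_{n-t}|\ge\delta\}$, so that $|S|\ge n/2$. For each $t\in S$, worker 1 holds a label $\alpha_t$, and each worker $i\ge2$ holds a label $\omega_{i,t}$. For $w=(Y,a,v)\in\mathbb R^k\times\mathbb R^m\times\mathbb R$, let
$$f_i(w)=G(Y)+\tfrac{\lambda_0}2(\|a\|^2+v^2)+\psi_i(w),$$
where $\psi_i$ is the sum of the following bumps.

- *Writing (worker 1).* Choose forcings $e^a_0,\dots,e^a_{n-1}$ successively so that $a_t:=-\sum_{s<t}H_{t-s}e_s^a$ is a point with label $\alpha_t$ for every $t\in S$. Since $H_1=b$, we can do so with $\|e_t^a\|\le4\delta^5/|b|\le\delta^4$. Then $\|a_t\|\le n\delta^3\le\delta^2$ for $t\le n$. For each $t<n$, use center $(Y_t,0,0)$, radius $\delta$ and vector $(0,Ne^a_t,0)$.
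- *Reading (worker $i\ge2$).* Take each $t\in S$ and each labeled point $a$ with $\|a\|\le\delta^2$ whose label has odd inner product with $\omega_{i,t}$. Use center $(Y_t,a,0)$, radius $\delta^6$ and vector $(0,0,-N\delta^{10}/H_{n-t})$.
- *Parity (every worker).* These bumps depend on $(Y,v)$ only. For each odd $j\in[1,Nn]$, use center $(Y_n,j\delta^{10})$, radius $\delta^{10}$ and vector $(e_*,0)$.

Within each family of a given worker, the supports have disjoint interiors. The vectors in the three families have norms at most $\delta^3$, $\delta^8$ and $\delta^{12}$, respectively. Hence $\|\nabla^2\psi_i\|\le C\delta^2\le\delta$, and every $f_i$ is $\mu$-strongly convex and $1$-smooth.

Also $\|\nabla f_i(0)\|\le\mu/2+\delta^3\le\mu$. Thus $f(0)-f(w^*)\le\|\nabla f(0)\|^2/(2\mu)\le\mu/2$, and the instance is admissible.

*Trajectory.* For $t\in S$, let $J_t$ count the workers $i\ge2$ for which $\alpha_t\cdot\omega_{i,t}$ is odd. We claim that for $t\le n$,
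$$y_t=(Y_t,a_t,v_t),\qquad v_t=\delta^{10}\sum_{s\in S,\ s<t}J_s\frac{H_{t-s}}{H_{n-s}} .$$
Assume this up to a time $t<n$. Then $|v_t|\le Nn\delta^8\le\delta^7$. By (S3), only bumps attached to $Y_t$ can be active.

The iterate lies in the constant-gradient region of the writing bump. If $t\in S$, it also lies in that region for each reading bump centered at $(Y_t,a_t,0)$, and outside all other reading bumps. The $Y$-gradient is therefore $\nabla G(Y_t)$, and the forcing on $a$ is $e_t^a$. The forcing on $v$ is $-J_t\delta^{10}/H_{n-t}$ if $t\in S$, and zero otherwise. Formula (1) gives the claim at time $t+1$.

In particular $v_n=J\delta^{10}$, where $J=\sum_tJ_t$. So step $n$ adds $e_*$ to the gradient if $J$ is odd, and nothing if $J$ is even. By (S3), no bump is active at times $n<t\le\tau$. Marking the instance by the parity of $J$ proves part 1.

*Communication.* Concatenate each worker's labels into a string of length $M=\Lambda|S|$. The mark is $\sum_{i\ge2}\alpha\cdot\omega_i\bmod2$.

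Draw all strings uniformly. Given a protocol of cost $K$, fix its randomness so that its average error is at most $1/3$. Some link $i\ge2$ carries at most $K/(N-1)$ bits in expectation. Let $E$ be the event that it carries at most $K'=12K/(N-1)$ bits. By Markov's inequality,
$$\Pr[\text{correct},E]-\Pr[\text{wrong},E]\ge\tfrac23-\tfrac1{12}-\tfrac13=\tfrac14 .$$

Now fix all $\omega_j$ with $j\ne i$. Each pair consisting of a transcript of link $i$ and an output arises from a product set of pairs $(\alpha,\omega_i)$. At most $2^{K'+2}$ such sets make up $E$. Applying (T3) and averaging over the fixed strings gives $\frac14\le2^{K'+2-M/2}$.

Hence $K\ge(N-1)(M/2-4)/12$. Since $M\ge\Lambda n/2$ and $\delta\le c_1$, part 2 follows. ∎

### B.2 Realizing complex curvature

Multiplication by a nonreal number is not a gradient field. It can nevertheless agree with one along a trajectory whose points are well separated.

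**Lemma B.1.** *Let $\ell>0$ and $\nu\in\mathbb C$ satisfy $|\nu|^2\le\ell\operatorname{Re}\nu$. Let $\Gamma$ be differentiable on a Euclidean space containing $u_0,\dots,u_T$, and let $z_0,\dots,z_T\in\mathbb C$. Put*
$$D_{st}=\Gamma(u_s)-\Gamma(u_t)-\langle\nabla\Gamma(u_t),u_s-u_t\rangle .$$
*Suppose that for all $s\ne t$,*
$$D_{st}-\tfrac1{2\ell}\|\nabla\Gamma(u_s)-\nabla\Gamma(u_t)\|^2\ge5\ell\max\{|z_s|,|z_t|\}^2. \tag{2}$$
*Then there is a convex $\ell$-smooth function $W(u,z)$, even in $z$, such that for all $t$ and $\sigma\in\{-1,0,1\}$,*
$$W(u_t,\sigma z_t)=\Gamma(u_t)+\tfrac12\sigma^2|z_t|^2\operatorname{Re}\nu,\qquad \nabla W(u_t,\sigma z_t)=(\nabla\Gamma(u_t),\sigma\nu z_t).$$

**Proof.** For the data indexed by $(s,\sigma)$ and $(t,\sigma')$, the expression in (T1) is the left side of (2) plus terms involving $z$.

If $s=t$, the whole expression equals
$$\tfrac12(\sigma-\sigma')^2|z_t|^2(\operatorname{Re}\nu-|\nu|^2/\ell)\ge0 .$$
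If $s\ne t$, then $|\nu|\le\ell$ shows that the terms involving $z$ sum to at least $-(\frac12+2+2)\ell\max\{|z_s|,|z_t|\}^2$. Condition (2) covers this loss.

So an interpolant exists. Averaging it with its reflection in $z$ preserves the data and makes it even. ∎

## C Proofs for the Two Settings

### C.1 Proof for GD

*Upper bound.* We use double encoding as in [1]. A ball of radius $R$ has an $\alpha$-net with at most $(1+2R/\alpha)^d$ points. Suppose all nodes hold the same point, of norm $O(1)$. Each worker sends its gradient within $\alpha/2$, and the server returns the average within $\alpha/2$. For $\alpha\le\frac12$, all nodes thus obtain a common gradient with error at most $\alpha$, at a cost of
$$O\big(Nd\log\tfrac1\alpha\big)\ \text{bits}. \tag{3}$$

Run $T=\lceil\kappa\ln\frac4\varepsilon\rceil$ such steps with $\alpha=\mu\varepsilon/2$. The update contracts by $1-\eta\mu$, so the deviation from exact GD stays at most $\alpha/\mu=\varepsilon/2$. For $t>T$, output $\hat y_T$. This suffices because $\|y_t-y_T\|\le2(1-\mu)^T\le\varepsilon/2$.

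*Lower bound.* Take
$$G(u,p)=\mu\big((u-\tfrac14)^2+p^2\big),\qquad e_*=(0,3\varepsilon),\qquad\lambda_0=2\mu .$$
Put $\delta=(3\varepsilon)^{1/12}$, $n=\lfloor\frac\kappa{16}\ln\frac1\delta\rfloor$ and $\tau=n+1$. For $j\le\tau$,
$$H_j^{\lambda_0}=\eta(1-2\eta\mu)^{j-1}\in[\sqrt\delta,2],\qquad u_j-u_{j-1}=\tfrac\mu2H_j^{\lambda_0}\ge\tfrac\mu2\sqrt\delta .$$
When $\varepsilon\le(N\kappa)^{-C}$, these estimates give (S1)–(S4). Moreover $\|Y_\tau-Y'_\tau\|\ge3\varepsilon$. Theorem 2.4 gives the bound. ∎

### C.2 Proof for stable stationary methods

**Proof sketch.** Let $r$ be the slowest decay exponent for real curvatures, and let $h$ be the largest growth exponent for the complex curvatures allowed by Lemma B.1. A run lasts $T\approx r^{-1}\log\frac1\varepsilon$ steps, and each step can store about $(r+h)T$ digits. We then use $(r+h)/r^2\ge c\kappa$.

We may assume that $A$ and $B$ are coprime. A common factor does not vanish at $0$, nor at $1$ by stability, and canceling it leaves the iterates unchanged.

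Let $\rho(\lambda)$ be the largest reciprocal modulus of a zero of $A+\lambda B$, or $0$ if there is no zero. This is the spectral radius of a companion matrix. Hence $\rho$ is continuous, $\phi=\ln\rho$ is subharmonic, and $\phi(\lambda)\le\ln|\lambda|+O(1)$ at infinity. Since $A(1)=0$, we have $\phi(0)\ge0$.

Let $I=[3\mu,\frac12]$, and let $\mathcal D$ be the closed disk with diameter $[2\mu,2\mu+\frac34]$. Define
$$r=-\max_I\phi,\qquad h=\max\{0,\max_{\mathcal D}\phi\}.$$
Stability gives $r>0$, and $b\ne0$ gives $r<\infty$.

**Lemma C.1.** $r^2\le C\mu(r+h)$.

**Proof.** Put $s=r+h$. If $s\le3\mu$, the claim is immediate.

If $s>\frac14$, compare $\phi$ with the Green function of the complement of $I$. This gives
$$0\le\phi(0)\le-r+\ln\frac{1+\sqrt{6\mu}}{1-\sqrt{6\mu}},$$
so $r^2\le C\mu\le4C\mu s$.

Now let $3\mu<s\le\frac14$. By the maximum principle, $\phi(\lambda)\le h+\ln(\frac83|\lambda-2\mu-\frac38|)$ outside $\mathcal D$. Since $3\mu\in\mathcal D$, it follows that $\phi+r\le4s$ on the disk $|\lambda-3\mu|\le s$. On the slit $[3\mu,3\mu+s]\subset I$ we have $\phi+r\le0$.

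In the slit disk, the harmonic measure of the circle is $\frac4\pi\operatorname{Re}\arctan\sqrt{(3\mu-\lambda)/s}$. Applying (T4) at $\lambda=0$ gives $r\le4s\cdot\frac4\pi\sqrt{3\mu/s}$, as required. ∎

**Lemma C.2.** *For a dense set of $\lambda\in\mathbb C$, we have $\frac1j\ln|H_j^\lambda|\to\phi(\lambda)$ as $j\to\infty$.*

**Proof.** The poles of $B/(A+\lambda B)$ are the solutions of $R(\xi)=\lambda$, where $R=-A/B$. Apart from finitely many $\lambda$, they are simple and are locally nonconstant holomorphic functions of $\lambda$.

If two of them had equal modulus on an open set, their ratio would be a constant $\omega\ne1$. Then $R(\omega\xi)\equiv R(\xi)$, which is impossible because $R$ has a simple pole at $0$. So on a dense set the pole nearest the origin is unique and simple. Partial fractions give the limit. ∎

**Proof of the second part of Theorem 3.1.** Fix $\lambda_1\in I$ with $\phi(\lambda_1)=-r$. Put
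$$T=\Big\lfloor\frac{\ln(1/\varepsilon)}{2r}\Big\rfloor,\qquad n=\lfloor T/200\rfloor,\qquad\delta=\exp\big(-(r+h)T/24\big).$$
We take $\varepsilon$ sufficiently small throughout. Constants $c'>0$ may depend on the method and on $\kappa$, but not on $\varepsilon$.

*Step 1: a separated trajectory.* On $\frac{\lambda_2}2(u-\frac\mu2)^2$, with $\lambda_2\in I$, the iterates are $u_t=\frac\mu2\lambda_2\sum_{j\le t}H_j^{\lambda_2}$. They converge to $\mu/2$. Since $b\neq0$, the iterate $u_t$ has degree exactly $t$ in $\lambda_2$ for $t\ge1$. Choose $\lambda_2$ outside a countable set so that the $u_t$ are distinct and differ from $\mu/2$. Each $u_t$ is then isolated from the other iterates.

Add a complex coordinate $\tilde u$ with the term $\frac{\lambda_1}2|\tilde u|^2$. Factor
$$A+\lambda_1B=(1-\zeta\xi)Q(\xi),\qquad|\zeta|=\exp(-r).$$
Coprimality gives $B(1/\zeta)\neq0$. For $t\le\deg Q$, put a bump at $(u_t,0)$ that supplies the forcing $-c'Q_t$ to $\tilde u$. First choose the radius so that the bumps are disjoint and miss all other $u_s$. Then choose $c'$ small enough that the iterates lie in the constant-gradient regions. By (1),
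$$\tilde u_t=c'B(1/\zeta)\zeta^t\qquad(t\ge\deg B).$$

For small $c'$, the resulting function $G_0$ on $\mathbb R^3$ has Hessian between $\frac52\mu$ and $\frac58$, and $\|\nabla G_0(0)\|\le\mu/2$. After decreasing $c'$, its iterates $U_t=(u_t,\tilde u_t)$ satisfy
$$\|U_s-U_t\|\ge c'\exp(-rs)\qquad(s<t). \tag{4}$$

*Step 2: magnification.* If $h>0$, use Lemma C.2 to choose $\lambda_3\in\mathcal D$ with $|H_j^{\lambda_3}|\ge\exp(3hj/4)$ for all large $j$. If $h=0$, choose any $\lambda_3\in\mathcal D$ and recall that $H_1^{\lambda_3}=b$.

Set $z_t=0$ for $t\le n$ and $z_t=-H_{t-n}^{\lambda_3}e_*$ for $n<t\le T$. Scale $e_*\in\mathbb C$ so that $\max_t|z_t|=3\varepsilon$, and let $\tau$ attain the maximum. Since $\varepsilon\le\exp(-2rT)$, in both cases
$$|e_*|\le\exp(-(r+h)T/2)=\delta^{12}.$$

Apply Lemma B.1 to the points $U_t$, with $\Gamma=G_0-\mu\|\cdot\|^2$, $\ell=\frac34$ and $\nu=\lambda_3-2\mu$. The condition on $\nu$ is exactly $\lambda_3\in\mathcal D$. Since $\Gamma$ is $\frac\mu2$-strongly convex and $\frac58$-smooth, the left side of (2) is at least
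$$\tfrac16D_{st}\ge\tfrac\mu{24}\|U_s-U_t\|^2\ge c'\varepsilon .$$
The right side is $O(\varepsilon^2)$, so (2) holds.

Let $G=W+\mu\|\cdot\|^2$ on $\mathbb R^5$, and apply $e_*$ to the $z$-block. Then $Y_t=(U_t,0)$ and $Y'_t=(U_t,z_t)$ for $t\le T$. Conditions (S1) and (S2) hold, and (4) gives (S3).

*Step 3: condition (S4).* Choose a closed disk centered at $\lambda_1$, of radius at most $\mu$, on which $-2r<\phi<0$. Cauchy's estimate on $|\xi|=1$ gives a constant $K\ge1$ with $|H_j^\lambda|\le K$ on this disk for all $j$.

By Lemma C.2, the upper half of the disk contains a point $\lambda^*$ with $|H^{\lambda^*}_j|/K\ge\exp(-2rj)$ for all $j\ge j_0$. We take $\lambda^*$ so near the center that the diameter has harmonic measure at least $\frac12$ in the half-disk. The polynomial
$$\Pi(\lambda)=\prod_{j=j_0}^{n-1}\big(H_j^\lambda/K\big)$$
has modulus at most $1$ on the half-disk and at least $\exp(-rn^2)$ at $\lambda^*$. By (T4), some real $\lambda_0$ on the diameter satisfies $|\Pi(\lambda_0)|\ge\exp(-2rn^2)$.

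Every factor has modulus at most $1$, so at most $n/4$ factors have modulus below $\exp(-8rn)$. Since $\exp(-8rn)\ge\delta$, condition (S4) holds for large $n$.

Finally, Theorem 2.4 and Lemma C.1 give
$$\mathrm{Bits}(\varepsilon)\ge cNd(r+h)T^2\ge cNd\,\frac{r+h}{r^2}\log^2\tfrac1\varepsilon\ge cNd\kappa\log^2\tfrac1\varepsilon .\qquad∎$$

## D Proof for Nesterov's Method

### D.1 Upper bound

By (T2) with no errors, $\|y_t-w^*\|\le C(1-q)^{t/2}$. Choose $T=O(\sqrt\kappa\log\frac1\varepsilon)$ so that $\|y_t-y_T\|\le\varepsilon/2$ for all $t\ge T$. Run $T$ steps using (3) with $\alpha=4^{-T}\varepsilon/2$.

The recursion is
$$y_{t+1}=(1+\beta)(y_t-\nabla f(y_t))-\beta(y_{t-1}-\nabla f(y_{t-1})),$$
with the second term absent at $t=0$. The map $y\mapsto y-\nabla f(y)$ is nonexpansive. Hence $E_t=\alpha+\max_{s\le t}\|\hat y_s-y_s\|$ satisfies $E_{t+1}\le3E_t+\alpha\le4E_t$, and so $E_T\le\varepsilon/2$.

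Output $\hat y_T$ for all later times. The total cost is $O(NdT(T+\log\frac1\varepsilon))=O(Nd\kappa\log^2\frac1\varepsilon)$. ∎

### D.2 Lower bound

**Proof sketch.** We build a switch in coordinates $(u,z,p)\in\mathbb R\times\mathbb C\times\mathbb R$. The coordinate $u$ increases and identifies the time. The perturbation grows geometrically in $z$, while a growing drag on $u$ keeps the function convex. This can continue until $|z|$ is comparable to one step of $u$. At that point $z$ pushes $p$, and momentum enlarges the resulting displacement by a further factor of order $\sqrt\kappa$.

**Proof.** Put
$$T=\lfloor\tfrac14\sqrt\kappa\ln\tfrac1\varepsilon\rfloor,\qquad n=\lfloor T/10\rfloor,\qquad\tau=T+\lceil1/q\rceil,\qquad\delta=2^{-T/120}.$$
The hypotheses let us assume that $q$ is as small, and that $qT$ and $T/\log N$ are as large, as any required absolute constant. Note that $(1-q)^T\ge\sqrt\varepsilon$ and $\tau\le2T$.

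*Step 1: two responses.* Let $\zeta_1\ne\zeta_2$ be the roots of $\zeta^2=(1-\lambda)((1+\beta)\zeta-\beta)$. Since $A=1-B$,
$$H_j^\lambda=\frac{\zeta_1^{j+1}-\zeta_2^{j+1}}{(1-\lambda)(\zeta_1-\zeta_2)} .$$

First define $\lambda_0$ by $1-\lambda_0=(1-\mu)\cos^2\theta$, with $\theta=1/(4T)$. Then $\mu+\delta\le\lambda_0\le2\mu$, and the roots are $(1-q)\cos\theta\exp(\pm i\theta)$. Writing $H_j=H_j^{\lambda_0}$, we obtain for $1\le j\le2T$
$$H_j=\frac{((1-q)\cos\theta)^j\sin((j+1)\theta)}{(1-\lambda_0)\sin\theta}\in\big[\tfrac12j(1-q)^j,\ 3j(1-q)^j\big]. \tag{5}$$
This gives (S4).

Next let $\lambda_1=(1-i)/8$. At $\beta=1$ the roots are $1+i/2$ and $(3-i)/4$. For small $q$ we therefore have $|\zeta_1|\ge1.1$ and $|\zeta_2|\le1$. With $K=T-n$ large and $1\le j<K$,
$$\frac{|H_j^{\lambda_1}|}{|H_K^{\lambda_1}|}\le\frac{1.1^{j-K}+1.1^{-K}}{1-1.1^{-K}}\le\min\{0.95,\ 3\cdot1.1^{j-K}\}. \tag{6}$$

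*Step 2: the intended trajectory.* Let $c_0=10^{-6}$. For $0\le t\le T$, define
$$\gamma_t=c_0\mu H_T\,1.1^{t-T},\qquad u_t=\sum_{s<t}H_{t-s}\big(\tfrac{\lambda_0}4-\gamma_s\big).$$
For $1\le t\le T$, (5) gives
$$H_T/H_t\le6T/t\le6(1+T-t)\le60\cdot1.1^{T-t}.$$
Hence $\gamma_t\le60c_0\mu H_t$. Also,
$$0\le\sum_{s<t}H_{t-s}\gamma_s\le\gamma_t\sum_{j\ge1}3j\,1.1^{-j}=330\gamma_t .$$
It follows that
$$u_t-u_{t-1}\ge\tfrac\mu4H_t-330\gamma_t\ge\tfrac\mu8H_t\ge2000\gamma_t. \tag{7}$$

Set $z_t=0$ for $t\le n$ and $z_t=-H_{t-n}^{\lambda_1}e_*$ for $n<t\le T$. Choose $e_*\in\mathbb C$ so that $z_T=\gamma_T/3$. By (5) and (6),
$$|z_t|\le\gamma_t\ \ (t\le T),\qquad|z_t|\le0.95z_T\ \ (t<T),\qquad z_T\ge cq\sqrt\varepsilon. \tag{8}$$
Since $\mu H_T\le3$,
$$|e_*|\le|z_{n+1}|\le\gamma_{n+1}\le1.1^{n-T}\le2^{-T/10}=\delta^{12}.$$
The other part of (S2) follows because $T\ge\sqrt\kappa$ and $T\ge C\log N$.

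*Step 3: the function.* Let $\Gamma'$ be piecewise linear with $\Gamma'(u_t)=\gamma_t$. Fix $s\ne t$ and put $j=\max\{s,t\}$. The quantity $D_{st}$ is the integral of $|\Gamma'-\gamma_t|$ between $u_s$ and $u_t$. Keeping only the interval $[u_{j-1},u_j]$ and using (7),
$$D_{st}\ge\tfrac12(\gamma_j-\gamma_{j-1})(u_j-u_{j-1})\ge90\gamma_j^2 .$$
Since $|\gamma_s-\gamma_t|$, $|z_s|$ and $|z_t|$ are at most $\gamma_j$, condition (2) holds with $\ell=\frac12$. The number $\nu=\lambda_1-\lambda_0$ satisfies $|\nu|^2\le\frac1{32}\le\frac12\operatorname{Re}\nu$.

Take $W$ from Lemma B.1 and define
$$G(u,z,p)=\tfrac{\lambda_0}2\big((u-\tfrac14)^2+|z|^2+p^2\big)+W(u,z)+\tfrac1{16}(\operatorname{Re}z-p-0.95z_T)_+^2 .$$
This function is $\lambda_0$-strongly convex and $(\lambda_0+\frac34)$-smooth. Moreover $\|\nabla G(0)\|=\lambda_0/4-\gamma_0\le\mu/2$. Thus (S1) holds. We apply $e_*$ to the $z$-block.

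*Step 4: the two runs.* Because $W$ is even in $z$, the unperturbed run has $z=p=0$ forever. By (8), the last term of $G$ is inactive in the perturbed run before time $T$. Induction using (1) gives
$$Y_t=(u_t,0,0),\qquad Y'_t=(u_t,z_t,0)\qquad(t\le T).$$

In the perturbed run, the forcing on $p$ equals $-z_T/160$ at step $T$, and it is never positive. By (1), (5) and (8), the $p$-coordinate of $Y'_\tau$ is at least
$$H_{\lceil1/q\rceil}\,z_T/160\ge c\sqrt\varepsilon>2\varepsilon .$$

*Step 5: condition (S3).* For $s<t\le T$, (5) and (7) give $u_t-u_s\ge\frac\mu{16}(1-q)^T\ge\delta$.

For later times, let $Y^*$ minimize $G$. We have $G(0)-G(Y^*)\le\mu/8$ and $|e_*|\le\mu$. By (T2) and strong convexity, both runs stay within $C(1-q)^{(T-n)/2}$ of $Y^*$ for all $t\ge T$. Their $u$-coordinates at these times, and that of $Y^*$, are therefore at least
$$u_T-2C(1-q)^{(T-n)/2}.$$
On the other hand, (5) and (7) give
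$$u_T-u_n\ge\frac\mu{16}\sum_{j=1}^{\lceil1/q\rceil}j(1-q)^{n+j}\ge c(1-q)^n .$$
Since $n\le T/10$ and $qT$ is large, all these $u$-coordinates exceed $u_n$ by at least $\frac c2(1-q)^n\ge\delta$. This proves (S3).

*Step 6: the bound.* Theorem 2.4, with $k=4$, shows that approximating $y_\tau$ takes at least
$$cN(d-5)\,n\log\tfrac1\delta\ge cNdT^2\ge cNd\kappa\log^2\tfrac1\varepsilon$$
bits. By Step 5, every bump vanishes near $(Y^*,0,0)$. This public point therefore minimizes every $f_i$, which proves part 3.

It remains to treat the loss. No bump is active at time $T$. The forcing on $(a,v)$ has norm at most $2\delta^4$ at each step, so (1) and (5) give $\|(a_T,v_T)\|\le6T^2\delta^4\le\varepsilon$. These coordinates contribute between $0$ and $\mu\varepsilon^2$ to $f(y_T)$. By Lemma B.1 and (8),
$$G(Y'_T)-G(Y_T)\ge\tfrac12z_T^2\operatorname{Re}\lambda_1\ge c\mu\varepsilon>3\mu\varepsilon^2 .$$
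An estimate of $f(y_T)-f(w^*)$ within $\mu\varepsilon^2$ thus determines the mark, and the same lower bound applies. ∎
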